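# Near-optimal $\mathcal H_2$-gap model reduction by Pick interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-gap of Breiten, Beattie and Gugercin compares two stabilizable and detectable linear systems through their normalized left-coprime factors. Their pole-residue formula splits the squared error into two sums, and their algorithm removes one of them. We bound the whole error. For generic tangential interpolation data, one small Lyapunov equation yields a reduced model whose $\mathcal H_2$-gap error is at most twice the best $\mathcal H_2$ error for the coprime factors with the corresponding poles and directions. This constant is sharp. Consequently, the optimal $\mathcal H_2$-gap error is at most twice the optimal unconstrained error of the same order. If the order of the reduced model is multiplied by $2^k$, the factor drops to $(2+2/(k+1))^{1/2}$, and the limit $\sqrt2$ is best possible. By contrast, there are systems for which every controllable model of order $r$ that interpolates at its mirrored closed-loop poles misses the optimum by a factor of at least $\sqrt r/7$. We also derive the first-order $\mathcal H_2$-gap optimality conditions for controllable reduced models with distinct closed-loop poles.

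## 1 Introduction

Let
$$\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)$$
be a real linear system with $n$ states, $m$ inputs, $p$ outputs and transfer function $G(s)=C(sI-A)^{-1}B$. We call it *admissible* if $(A,B)$ is stabilizable and $(A,C)$ is detectable. The matrix $A$ may be unstable. We look for an admissible real model $\widehat G(s)=\widehat C(sI-\widehat A)^{-1}\widehat B$ of order $r\ll n$ that is close to $G$.

An admissible system has a normalized left-coprime factorization $G=M^{-1}N$. The *closed-loop system* $G_F=[M,N]$ is stable, and we fix its value at infinity to be $E=[I_p,0]$. For real rational functions we write
$$\langle U,V\rangle=\frac1{2\pi}\int_{-\infty}^{\infty}\operatorname{tr}\big(U(i\omega)V(i\omega)^*\big)\,d\omega,\qquad \|U\|^2=\langle U,U\rangle .$$
LQG balanced truncation [11, 13] controls $G_F-\widehat G_F$ in the $\mathcal H_\infty$-norm. Breiten, Beattie and Gugercin [4] introduced instead the $\mathcal H_2$-*gap*
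$$\|G-\widehat G\|_{\rm gap}=\|G_F-\widehat G_F\|.$$
For semisimple closed-loop poles $\lambda_i,\widehat\lambda_j$ whose mirror images are not open-loop poles, their main theorem states that
$$\|G-\widehat G\|_{\rm gap}^2=\sum_{i=1}^n c_i^T\widehat M(-\lambda_i)\,(G-\widehat G)(-\lambda_i)\,b_i+\sum_{j=1}^r\widehat c_j^TM(-\widehat\lambda_j)\,(\widehat G-G)(-\widehat\lambda_j)\,\widehat b_j, \tag{1}$$
where $b_i,c_i,\widehat b_j,\widehat c_j$ are closed-loop residue directions. The fixed points of their algorithm, gap-IRKA, annihilate the second sum by satisfying
$$\widehat G(-\widehat\lambda_j)\widehat b_j=G(-\widehat\lambda_j)\widehat b_j,\qquad j=1,\dots,r. \tag{2}$$

This leaves the first sum uncontrolled. It is also pointed out in [4] that an $\mathcal H_2$ approximation of $G_F$ is in general not the closed-loop system of any model. The optimality conditions with respect to $\widehat G$ are left open there.

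Let $\mathcal R_r$ be the set of real stable rational $p\times(p+m)$ functions of order at most $r$ with value $E$ at infinity. Define
$$\gamma_r=\inf_{\substack{\widehat G\text{ admissible}\\ \text{of order}\le r}}\|G-\widehat G\|_{\rm gap},\qquad \varepsilon_r=\inf_{H\in\mathcal R_r}\|G_F-H\|.$$
Clearly $\varepsilon_r\le\gamma_r$. The second problem is ordinary $\mathcal H_2$ model reduction [9].

Our main result, Theorem 1, extends the error analysis of models satisfying (2) to generic interpolation data and bounds the entire error. It implies that, for every admissible $G$,
$$\varepsilon_r\le\gamma_r\le2\varepsilon_r,\qquad \gamma_{2^kr}^2\le\Big(2+\frac2{k+1}\Big)\varepsilon_r^2\quad(k\ge0). \tag{3}$$
The constants do not depend on $n,m,p,r$ or on any stability margin. No such bound is possible if (2) is imposed. The construction needs $r$ tangential samples of $G_F$, whereas gap-IRKA uses only $G$.

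Several ingredients are classical. Best approximation with fixed poles and directions is known as $\mathcal H_2$ pseudo-optimality [2, 16], and the Pick matrix comes from Nevanlinna–Pick interpolation [1]. Matching data while retaining a Gramian identity is the idea behind covariance equivalent realizations [6, 17]. Condition (2) also appears in low-rank Riccati solvers [3, 12]. For port-Hamiltonian and passive systems, structure-preserving $\mathcal H_2$ reduction and optimality conditions are studied in [5, 10, 14]. We are not aware of an earlier bound for $\gamma_r/\varepsilon_r$.

Section 2 introduces interpolation data and restates (1) and (2) in those terms. Section 3 contains the construction, the error bounds and the optimality conditions. Section 4 gives three examples that establish the lower bounds, and Section 5 concludes.

## 2 Normalized coprime factors and interpolation data

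We use the following standard facts [18, Ch. 13]. For an admissible system, the Riccati equation
$$AP+PA^T-PC^TCP+BB^T=0$$
has a unique solution $P\succeq0$ for which $A_F=A-FC$, with $F=PC^T$, is stable. With $B_F=[-F,B]$,
$$G_F(s)=E+C(sI-A_F)^{-1}B_F,\qquad G_FG_F^*=I\ \text{ on } i\mathbb R .$$
The function $G_F$ depends only on $G$. We may therefore assume that $(A,B,C)$ is minimal, so that $P\succ0$. The Riccati equation can be rewritten as
$$A_FP+PA_F^T+B_FB_F^T=0, \tag{4}$$
and hence $\mu:=\|G_F-E\|^2=\operatorname{tr}(CPC^T)$. Hats denote the corresponding reduced quantities.

By *data* of order $r$ we mean real matrices $A_0\in\mathbb R^{r\times r}$ and $R=[-F_0,B_0]\in\mathbb R^{r\times(p+m)}$ such that $A_0$ is stable and $(A_0,R)$ is controllable. Define $P_0\succ0$ and $X$ by
$$A_0P_0+P_0A_0^T+RR^T=0,\qquad A_FX+XA_0^T+B_FR^T=0, \tag{5}$$
and put
$$C_0=CX,\qquad Y=C_0-F_0^T.$$
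If $w^TA_0=-\sigma w^T$, then $Xw=(\sigma I-A_F)^{-1}B_FR^Tw$, and so
$$Yw=G_F(\sigma)R^Tw. \tag{6}$$
Thus $Y$ collects tangential samples of $G_F$ at the mirrored eigenvalues of $A_0$. We do not assume that $A_0$ is diagonalizable.

Consider the subspace $\mathcal S=\{L(sI-A_0)^{-1}R: L\in\mathbb R^{p\times r}\}$ of $\mathcal H_2$. By Parseval's identity,
$$\langle G_F-E,\;L(sI-A_0)^{-1}R\rangle=\operatorname{tr}(C_0L^T). \tag{7}$$
The best approximation $H$ of $G_F$ from $E+\mathcal S$, and its error $\varepsilon=\|G_F-H\|$, are therefore given by
$$H(s)=E+C_0P_0^{-1}(sI-A_0)^{-1}R,\qquad \varepsilon^2=\mu-\operatorname{tr}(C_0P_0^{-1}C_0^T). \tag{8}$$

An admissible model with $(\widehat A,\widehat B)$ controllable has its *own data* $(A_0,R)=(\widehat A_F,\widehat B_F)$. We call the model *mirror-interpolatory* if $Y=0$ for these data. The following version of (1) has two nonnegative terms and needs no spectral assumptions.

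**Proposition 1.** *Let $\widehat G$ be admissible and controllable. For its own data,*
$$\|G-\widehat G\|_{\rm gap}^2=\varepsilon^2+\operatorname{tr}(Y\widehat P^{-1}Y^T).$$
*If $Y=0$, this equals $\mu-\widehat\mu$. If $\widehat A_F$ is diagonalizable and no $-\widehat\lambda_j$ is an eigenvalue of $A$ or $\widehat A$, then $Y=0$ is equivalent to (2).*

*Proof.* Here $P_0=\widehat P$ and $F_0^T=\widehat C\widehat P$. Hence
$$H-\widehat G_F=Y\widehat P^{-1}(sI-A_0)^{-1}R\in\mathcal S,$$
while $G_F-H\perp\mathcal S$. This gives the formula. If $Y=0$, then $C_0=\widehat C\widehat P$, and (8) gives $\varepsilon^2=\mu-\widehat\mu$.

For the last claim, let $w_j^T\widehat A_F=-\sigma_jw_j^T$ and $w_j^T\widehat B_F=[\widehat f_j^T,\widehat b_j^T]$. Applying (6) with $\widehat G$ in place of $G$ gives $\widehat G_F(\sigma_j)\widehat B_F^Tw_j=0$. That is, $\widehat f_j=-\widehat G(\sigma_j)\widehat b_j$, as shown in [4]. Applying (6) to $G$ now gives
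$$Yw_j=M(\sigma_j)\,(G-\widehat G)(\sigma_j)\,\widehat b_j .$$
The matrix $M(\sigma_j)$ is invertible, with inverse $I+C(\sigma_jI-A)^{-1}F$. ∎

## 3 Near-optimal $\mathcal H_2$-gap reduction

We first attach a reduced model to data with arbitrary $Y$ and bound its error. We then sharpen the comparison for accurate approximations and characterize the stationary points.

### 3.1 The Pick model

The *Pick matrix* of the data is the symmetric solution $\Pi$ of
$$A_0\Pi+\Pi A_0^T+RR^T-Y^TY=0. \tag{9}$$
If $\Pi$ is nonsingular, we define the *Pick model* by
$$\widehat C=C_0\Pi^{-1},\qquad \widehat A=A_0+F_0\widehat C,\qquad \widehat B=B_0. \tag{10}$$
The data are *regular* if $\Pi$ is nonsingular and $(\widehat A,\widehat B)$ is controllable.

**Lemma 1.** *We have $\Pi\succeq X^TP^{-1}X$. If $\Pi$ is nonsingular, then $\Pi\succ0$ and $X\Pi^{-1}X^T\preceq P$.*

*Proof.* Put $\Pi_1=X^TP^{-1}X$ and $R_1=X^TP^{-1}B_F=[-C_0^T,\,X^TP^{-1}B]$. By (5),
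$$\Pi_1A_0^T=-X^TP^{-1}A_FX-R_1R^T.$$
By (4), $X^T(P^{-1}A_F+A_F^TP^{-1})X=-R_1R_1^T$. Adding the displayed equation to its transpose therefore yields
$$A_0\Pi_1+\Pi_1A_0^T+RR^T=(R-R_1)(R-R_1)^T.$$
Now $R-R_1=[Y^T,Z]$ with $Z=B_0-X^TP^{-1}B$. Subtracting from (9), we obtain
$$A_0(\Pi-\Pi_1)+(\Pi-\Pi_1)A_0^T+ZZ^T=0.$$
Since $A_0$ is stable, $\Pi\succeq\Pi_1$. Equivalently, $\begin{bmatrix}P&X\\X^T&\Pi\end{bmatrix}\succeq0$. Taking the other Schur complement gives the last claim. ∎

**Lemma 2.** *For regular data, the Pick model is admissible, $\widehat P=\Pi$, and $\widehat G_F-H\perp\mathcal S$. In particular, $\widehat G_F(\sigma)R^Tw=G_F(\sigma)R^Tw$ whenever $w^TA_0=-\sigma w^T$.*

*Proof.* Expanding (9) gives
$$A_0\Pi+\Pi A_0^T+F_0C_0+C_0^TF_0^T-C_0^TC_0+B_0B_0^T=0. \tag{11}$$
Since $C_0=\widehat C\Pi$, this is the Riccati equation
$$\widehat A\Pi+\Pi\widehat A^T-\Pi\widehat C^T\widehat C\Pi+\widehat B\widehat B^T=0.$$
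Put $\widehat F=\Pi\widehat C^T=C_0^T$. Then $\widehat A_F\Pi+\Pi\widehat A_F^T+\widehat B_F\widehat B_F^T=0$.

Suppose that $v^*\widehat A_F=\lambda v^*$ with $v\ne0$ and $\operatorname{Re}\lambda\ge0$. As $\Pi\succ0$, the last equation forces $v^*\widehat F=0$ and $v^*\widehat B=0$. Then $v^*\widehat A=\lambda v^*$, which contradicts controllability. So $\widehat A_F$ is stable, the model is admissible, and $\widehat P=\Pi$.

Because $\widehat A_F\Pi=A_0\Pi+F_0C_0-C_0^TC_0$, equation (11) can also be read as
$$\widehat A_F\Pi+\Pi A_0^T+\widehat B_FR^T=0.$$
This is the Sylvester equation in (5) for the reduced system, and its solution satisfies $\widehat C\Pi=C_0$. Hence (6) and (7) hold with $\widehat G_F$ in place of $G_F$ and with the same $Y$ and $C_0$. ∎

**Lemma 3.** *Among the pairs $(A_0,R)$ with $A_0$ stable, all those outside a proper algebraic subset are regular data.*

*Proof.* Let $\mathcal K$ be the controllability matrix of (10). Both $\det\Pi$ and $\det(\mathcal K\mathcal K^T)$ are rational in the entries of $(A_0,R)$. Where both are nonzero we have regular data, since controllability of $(\widehat A,\widehat B)$ implies that of $(A_0,R)$. It suffices to find one such point.

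Take a stable controllable pair $(A_1,B_1)$ with Gramian $P_1$, and set $A_0=tA_1$, $B_0=\sqrt t\,B_1$, $F_0=0$. As $t\to\infty$, (5) gives $X\to0$, and then (9) gives $\Pi\to P_1\succ0$. Moreover, $(\widehat A,\widehat B)=(A_0,B_0)$ is controllable. ∎

### 3.2 Error bounds

**Theorem 1.** *Let $G$ be admissible and let $\widehat G$ be the Pick model of regular data. Let $H$ and $\varepsilon$ be as in (8), and put $d=\|\widehat G_F-H\|$. Then*
$$d^2=\operatorname{tr}\big(C_0(\Pi^{-1}-P_0^{-1})C_0^T\big),\qquad \varepsilon^2-d^2=\mu-\widehat\mu\ge0,$$
*and*
$$\varepsilon-d\;\le\;\|G-\widehat G\|_{\rm gap}\;\le\;\varepsilon+d\;\le\;2\min_{H_1\in E+\mathcal S}\|G_F-H_1\|. \tag{12}$$

*Proof.* By (8) and Lemma 2, both $G_F-H$ and $\widehat G_F-H$ are orthogonal to $H-E\in\mathcal S$. Hence
$$\mu=\|H-E\|^2+\varepsilon^2,\qquad \widehat\mu=\|H-E\|^2+d^2.$$
Here $\|H-E\|^2=\operatorname{tr}(C_0P_0^{-1}C_0^T)$. Lemmas 2 and 1 give
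$$\widehat\mu=\operatorname{tr}(\widehat C\Pi\widehat C^T)=\operatorname{tr}(CX\Pi^{-1}X^TC^T)\le\operatorname{tr}(CPC^T)=\mu .$$
This proves both identities and shows that $d\le\varepsilon$. The triangle inequality gives (12). ∎

The models of [4] belong to the case $d=0$. Indeed, for the own data of a mirror-interpolatory model we have $\Pi=P_0=\widehat P$, so (10) returns that model. Then (12) says that its error is exactly $\varepsilon$, and $\varepsilon^2$ is the first sum in (1). The gain is that the data can now be taken, up to an arbitrarily small perturbation, from any approximation of $G_F$.

**Theorem 2.** *For every admissible $G$ and every $r\ge1$,*
$$\varepsilon_r^2\le\gamma_r^2\le2\varepsilon_r^2+2\varepsilon_r\sqrt{\varepsilon_r^2-\varepsilon_{2r}^2}. \tag{13}$$
*Moreover, the bounds (3) hold.*

*Proof.* Every element of $\mathcal R_r$ has the form $E+L(sI-A_0)^{-1}R$ with a stable $r\times r$ matrix $A_0$. By Lemma 3 and continuity, there are regular data of order $r$ for which $\varepsilon$ is arbitrarily close to $\varepsilon_r$.

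For such data put $e=G_F-H$ and $\widehat e=\widehat G_F-H$. For every real $t$, the function $H+t\widehat e=(1-t)H+t\widehat G_F$ lies in $\mathcal R_{2r}$. Hence $\|e-t\widehat e\|\ge\varepsilon_{2r}$, and minimizing over $t$ gives
$$|\langle e,\widehat e\rangle|\le d\sqrt{\varepsilon^2-\varepsilon_{2r}^2}.$$
Since $d\le\varepsilon$,
$$\gamma_r^2\le\|e-\widehat e\|^2\le2\varepsilon^2+2\varepsilon\sqrt{\varepsilon^2-\varepsilon_{2r}^2}.$$
Letting $\varepsilon\to\varepsilon_r$ proves (13), and with it $\gamma_r\le2\varepsilon_r$.

Put $\alpha_k=2+2/(k+1)$. We show by induction on $k$ that $\gamma_{2^kr}^2\le\alpha_k\varepsilon_r^2$ for all $r$. The case $k=0$ has just been proved. For the inductive step, write $\varepsilon_{2r}^2=(1-\theta^2)\varepsilon_r^2$ with $0\le\theta\le1$.

If $\theta\le1/(k+2)$, then (13) gives
$$\gamma_{2^{k+1}r}^2\le\gamma_r^2\le2(1+\theta)\varepsilon_r^2\le\alpha_{k+1}\varepsilon_r^2.$$
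Otherwise, the induction hypothesis at order $2r$ gives
$$\gamma_{2^{k+1}r}^2\le\alpha_k\varepsilon_{2r}^2\le\frac{2(k+2)}{k+1}\cdot\frac{(k+1)(k+3)}{(k+2)^2}\,\varepsilon_r^2=\alpha_{k+1}\varepsilon_r^2.\qquad∎$$

The construction can be appended to any $\mathcal H_2$ reduction method.

> **Algorithm 1 (Pick model).**
> *Input:* an approximation $H_1=E+L(sI-A_0)^{-1}[-F_0,B_0]$ of $G_F$ with regular data.
> 1. Compute $C_0=CX$ from (5).
> 2. Solve the $r\times r$ Lyapunov equation (9) for $\Pi$.
> 3. Return the model (10).

By Theorem 1, the output satisfies $\|G-\widehat G\|_{\rm gap}\le2\|G_F-H_1\|$. If $H_1$ is pseudo-optimal, as is a stable fixed point of IRKA applied to $G_F$, then $C_0=LP_0$. In that case every step takes place in dimension $r$.

**Remark.** Exact samples of $G_F$ are not essential. Suppose that $G_1$ is an admissible model with $\|G-G_1\|_{\rm gap}\le\tau$, for instance a gap-IRKA model of moderate order. If the data are regular for $G_1$, then by the triangle inequality the Pick model of $G_1$ is within $2\varepsilon+3\tau$ of $G$.

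### 3.3 Accurate closed-loop approximations

Replacing $\Pi$ by $P_0$ in (10) gives
$$\widetilde C=C_0P_0^{-1},\qquad\widetilde A=A_0+F_0\widetilde C,\qquad\widetilde B=B_0. \tag{14}$$
This is the model that one would read off directly from $H$. It was set aside in [4] because $\widetilde G_F\ne H$ in general. We show that the resulting relative loss is only quadratic in the $\mathcal H_\infty$ error.

**Theorem 3.** *Suppose that $\eta=\|G_F-H\|_{\mathcal H_\infty}<1$ and that $(\widetilde A,\widetilde B)$ is stabilizable. Then (14) is admissible and*
$$\|G-\widetilde G\|_{\rm gap}^2\le\Big(1+\frac{\eta^2}{2(1-\eta)^2}\Big)\varepsilon^2 .$$
*If $\varepsilon_r$ is attained by a function whose $\mathcal H_\infty$ error is $\eta<1$, then $\gamma_r^2\le\big(1+\frac{\eta^2}{2(1-\eta)^2}\big)\varepsilon_r^2$.*

*Proof.* The model is detectable because $\widetilde A-F_0\widetilde C=A_0$. Put
$$T(s)=I+\widetilde C(sI-A_0)^{-1}(\widetilde F-F_0),\qquad V=I-T^{-1}.$$
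Since $\widetilde A_F=A_0-(\widetilde F-F_0)\widetilde C$, we have $T\widetilde C(sI-\widetilde A_F)^{-1}=\widetilde C(sI-A_0)^{-1}$. It follows that
$$T\widetilde G_F=H,\qquad V=\widetilde C(sI-\widetilde A_F)^{-1}(\widetilde F-F_0)\in\mathcal H_2.$$
On $i\mathbb R$ we have $TT^*=HH^*\succeq(1-\eta)^2I$. With $\xi=\|T-I\|$, this gives $\|V\|\le\xi/(1-\eta)$.

Let $e=G_F-H$. Then $G_F-\widetilde G_F=e+VH$, and $VH=(T-I)\widetilde G_F$ has norm $\xi$. Therefore
$$\|G-\widetilde G\|_{\rm gap}^2=\varepsilon^2+\xi^2+2\langle eH^*,V\rangle. \tag{15}$$

We claim that $eH^*\in\mathcal H_2$. Let $U\in\mathcal H_2$ be a real rational $p\times p$ function with impulse response $u$. The stable part of $U^*H$ is $L(sI-A_0)^{-1}R$ with $L=\int_0^\infty u(t)^T\widetilde C\exp(A_0t)\,dt$, so it lies in $\mathcal S$. Hence $\langle eH^*,U^*\rangle=\langle e,U^*H\rangle=0$, which proves the claim. In particular, $\langle He^*,V\rangle=0$.

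The normalization $G_FG_F^*=I$ reads $eH^*+He^*=-(TT^*-I)-ee^*$. Pairing it with $V$ gives
$$\langle eH^*,V\rangle=-\langle TT^*-I,V\rangle-\langle ee^*,V\rangle .$$
For the first term, use the identity
$$(TT^*-I)V^*=(T-I)(T-I)^*+\big((T-I)V\big)^*.$$
The function $(T-I)V$ is stable and $O(s^{-2})$, so its integral over $i\mathbb R$ vanishes. Thus $\langle TT^*-I,V\rangle=\xi^2$.

For the second term, $ee^*$ is Hermitian, so its stable part has norm $\|ee^*\|/\sqrt2\le\eta\varepsilon/\sqrt2$. Substituting in (15),
$$\|G-\widetilde G\|_{\rm gap}^2\le\varepsilon^2-\xi^2+\frac{\sqrt2\,\eta\varepsilon\xi}{1-\eta}\le\varepsilon^2+\frac{\eta^2\varepsilon^2}{2(1-\eta)^2}.$$

Finally, consider a function attaining $\varepsilon_r$. If it is the constant $E$, take $\widehat G=0$. Otherwise it equals (8) for the data of its minimal realization. As in Lemma 3, controllability of $(\widetilde A,\widetilde B)$ is generic, because it holds when $F_0=0$. Since $\varepsilon$ and $\eta$ depend continuously on the data, the last assertion follows by perturbation. ∎

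For example, $\eta\le10^{-2}$ gives $\|G-\widetilde G\|_{\rm gap}\le1.00003\,\varepsilon$.

### 3.4 First-order $\mathcal H_2$-gap optimality

Let $\widehat G$ be admissible and controllable, and suppose that $\widehat A_F$ has distinct eigenvalues $-\sigma_1,\dots,-\sigma_r$. Choose right and left eigenvectors with $w_i^Tv_j=\delta_{ij}$. Then
$$\widehat G_F(s)=E+\sum_{j=1}^r\frac{\widehat c_j\widehat g_j^T}{s+\sigma_j},\qquad \widehat c_j=\widehat Cv_j,\quad\widehat g_j=\widehat B_F^Tw_j .$$
The matrix with entries $\Gamma_{ij}=\widehat g_i^T\widehat g_j/(\sigma_i+\sigma_j)=w_i^T\widehat Pw_j$ is nonsingular. Put $\Delta=G_F-\widehat G_F$, and define vectors $z_j\in\mathbb C^p$ and scalars $\ell_{ij}$ by
$$\sum_j\Gamma_{ij}z_j=\Delta(\sigma_i)\widehat g_i,\qquad \ell_{ij}=\frac{z_i^T\widehat c_j+\widehat c_i^Tz_j}{\sigma_i+\sigma_j}.$$

**Theorem 4.** *Under these assumptions, $(\widehat A,\widehat B,\widehat C)$ is a stationary point of $\|G-\widehat G\|_{\rm gap}^2$ if and only if, for $i=1,\dots,r$,*
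$$\widehat c_i^T\Delta(\sigma_i)=z_i^TE+\sum_j\ell_{ij}\widehat g_j^T,\qquad \widehat c_i^T\Delta'(\sigma_i)\widehat g_i=-\sum_j\ell_{ij}\Gamma_{ij}. \tag{16}$$

*Proof.* We follow Wilson's adjoint approach [15]. A state transformation depending smoothly on the model achieves $\widehat P=I$. For the own data $(A_0,R)$ we then have
$$A_0=J-\tfrac12RR^T,\qquad\widehat C=-ER^T,\qquad J=-J^T.$$
Conversely, every nearby pair $(J,R)$ with $J$ skew-symmetric defines an admissible model with $\widehat P=I$. So we may vary $J$ and $R$ freely in
$$\|G-\widehat G\|^2_{\rm gap}=\mu-2\operatorname{tr}(CX\widehat C^T)+\operatorname{tr}(\widehat C\widehat C^T).$$

Let $W$ solve $A_F^TW+WA_0+C^T\widehat C=0$, and put $S=W^TX$. Since $Y=CX-\widehat C$, the first variation is
$$2\operatorname{tr}\big((Y^TE-W^TB_F)\,\delta R^T\big)-2\operatorname{tr}(S\,\delta A_0^T).$$
Stationarity is therefore equivalent to
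$$S=S^T,\qquad W^TB_F=SR+Y^TE. \tag{17}$$

Define symmetric matrices $Q$, $\Lambda$ and $S_0=Q+\Lambda$ by
$$A_0^TQ+QA_0+\widehat C^T\widehat C=0,\qquad A_0^T\Lambda+\Lambda A_0+Y^T\widehat C+\widehat C^TY=0.$$
Eliminating $W^TA_FX$ between the equations for $X$ and $W$ gives
$$SA_0^T-A_0^TS+W^TB_FR^T-\widehat C^T(\widehat C+Y)=0.$$
If $W^TB_F=S_1R+Y^TE$ for some matrix $S_1$, then $RR^T=-A_0-A_0^T$ turns this into
$$(S-S_1)A_0^T=A_0^T(S-S_0)+(S_1-S_0)A_0 .$$
For $S_1=S$, stability of $A_0$ forces $S=S_0$. For $S_1=S_0$, the matrix $S-S_0$ commutes with $A_0^T$, so $v_i^T(S-S_0)w_j=0$ for $i\ne j$. Hence (17) is equivalent to
$$W^TB_F-QR=\Lambda R+Y^TE,\qquad v_i^T(S-Q)w_i=v_i^T\Lambda w_i\quad(i=1,\dots,r). \tag{18}$$

It remains to express (18) in the eigenbasis, using $I=\sum_jv_jw_j^T$. We have $Yw_i=\Delta(\sigma_i)\widehat g_i$ and $\Gamma_{ij}=w_i^Tw_j$. Thus $z_j=Yv_j$ and $\ell_{ij}=v_i^T\Lambda v_j$. The Sylvester and Lyapunov equations give
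$$v_i^TW^T=\widehat c_i^TC(\sigma_iI-A_F)^{-1},\qquad Xw_i=(\sigma_iI-A_F)^{-1}B_F\widehat g_i,$$
$$v_i^TQ=\widehat c_i^T\widehat C(\sigma_iI-A_0)^{-1},\qquad w_i=(\sigma_iI-A_0)^{-1}R\widehat g_i.$$
Consequently,
$$v_i^T(W^TB_F-QR)=\widehat c_i^T\Delta(\sigma_i),\qquad v_i^T(S-Q)w_i=-\widehat c_i^T\Delta'(\sigma_i)\widehat g_i,$$
and (18) becomes (16). ∎

For a mirror-interpolatory model all $z_j$ vanish. Under the assumptions of Theorem 4, such a model is therefore $\mathcal H_2$-gap stationary exactly when $\widehat G_F$ satisfies all the bitangential Hermite conditions of unconstrained $\mathcal H_2$ optimality.

## 4 Examples

All three examples have one input and one output. If $G=b/a$ with coprime polynomials and $a$ monic, then $G_F=[a,b]/q$. Here $q=\det(sI-A_F)$ is the monic stable polynomial with $|q|^2=|a|^2+|b|^2$ on $i\mathbb R$.

### 4.1 A first-order system

**Proposition 2.** *The constant $2$ in (12) cannot be lowered.*

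*Proof.* Take $A=B=-1$ and $C=\kappa>0$, and put $\nu=\sqrt{1+\kappa^2}$. Then $A_F=-\nu$ and $\mu=\kappa F=\nu-1$. Choose $A_0=-t$, $F_0=t$ and $B_0=\kappa$. As $t\to\infty$,
$$C_0=\frac{\mu t-\kappa^2}{t+\nu}\to\mu,\qquad\Pi=C_0+\frac{\kappa^2-C_0^2}{2t}\to\mu,\qquad P_0\to\infty .$$
The data are regular for large $t$, and $\varepsilon^2\to\mu$. Also $\widehat C\to1$ and $\widehat A=(C_0^2-\kappa^2)/(2\Pi)\to-1$. Thus $\widehat G\to-G$, and
$$\frac{\|G-\widehat G\|_{\rm gap}^2}{\varepsilon^2}\to\frac{4\|N\|^2}{\mu}=\frac{2(\nu+1)}{\nu}.$$
This tends to $4$ as $\kappa\to0$. ∎

### 4.2 Integrators with a long all-pass delay

The next example shows that no enlargement of the order, depending on $r$ alone, brings the universal factor in (3) below $\sqrt2$.

**Proposition 3.** *For all $r,r'\ge1$, the supremum of $\gamma_{r'}^2/\varepsilon_r^2$ over admissible systems with $\varepsilon_r>0$ is at least $2-3/(r+1)$.*

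*Proof.* Let $\beta(s)=(1-s)/(1+s)$ and $G=\beta^k/s^r$. Then $G_F=[s^r,\beta^k]/q$, where $q$ is monic and stable with $|q(i\omega)|^2=1+\omega^{2r}$. Since $G_F$ has order $r+k$, we have $\varepsilon_r>0$. The approximant $[s^r/q,0]\in\mathcal R_r$ gives
$$\varepsilon_r^2\le\frac1{2\pi}\int_{-\infty}^\infty\min(1,\omega^{-2r})\,d\omega=\frac{2r}{\pi(2r-1)}.$$

Let $\widehat G$ be admissible of order at most $r'$, and put $\varphi(\omega)=\overline{\widehat N(i\omega)}/q(i\omega)$. Both $G_F(i\omega)$ and $\widehat G_F(i\omega)$ are unit vectors, and $|M(i\omega)|\le|\omega|^r$. Therefore
$$\|G-\widehat G\|_{\rm gap}^2\ge\frac1\pi\int_{-1}^1\Big(1-|\omega|^r-\operatorname{Re}\big(\beta(i\omega)^k\varphi(\omega)\big)\Big)d\omega .$$
The real and imaginary parts of $\varphi$ are rational of degree at most $2(r+r')$ and bounded by $1$. Their total variation is thus bounded in terms of $r+r'$ alone. The function $\beta(i\omega)^k=\exp(-2ik\arctan\omega)$ has a primitive of size $O(1/k)$ on $[-1,1]$. Integration by parts shows that the oscillatory term is $O(1/k)$, uniformly in $\widehat G$. Hence
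$$\gamma_{r'}^2\ge\frac{2r}{\pi(r+1)}-O(1/k).$$
Divide by the bound for $\varepsilon_r^2$ and let $k\to\infty$. ∎

### 4.3 A weakly actuated unstable chain

The last example shows that a universal constant is impossible among the models sought by gap-IRKA, however the iteration is initialized.

**Proposition 4.** *For every $r\ge1$ there is an admissible $G$ with $\gamma_r^2\le40/r$ such that every mirror-interpolatory model of order at most $r$ has $\|G-\widehat G\|_{\rm gap}^2\ge40/49$. In particular,*
$$\|G-\widehat G\|_{\rm gap}\ge\frac{\sqrt r}{7}\,\gamma_r .$$

*Proof.* Let $h=1/(2n)$ and $G=\kappa/(s-h)^n$. Take $A$ to be the $n\times n$ upper Jordan block with eigenvalue $h$, $B=\kappa e_n$ and $C=e_1^T$.

Fix $n$ and let $\kappa\to0$. Then $\det(sI-A_F)\to(s+h)^n$. Since $(A,C)$ is observable, $F$ converges, and by (4) so does $P$. Moreover,
$$\mu=CF=\operatorname{tr}A-\operatorname{tr}A_F\to1,\qquad \|G_F-[M_n,0]\|\to0,\qquad M_n=\Big(\frac{s-h}{s+h}\Big)^n .$$

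*Lower bound for mirror-interpolatory models.* Take such a model in coordinates with $\widehat P=\Pi=I$, so that $\widehat C=CX$. The matrix $P_r=XX^T$ has rank at most $r$, and $P_r\preceq P$ by Lemma 1. By Proposition 1, the squared error is $\mu-CP_rC^T$. Equations (5) become
$$AX+X\widehat A_F^T+B\widehat B^T=0,\qquad\widehat A_F+\widehat A_F^T+X^TC^TCX+\widehat B\widehat B^T=0.$$
They imply the residual identity familiar from low-rank Riccati solvers [3],
$$AP_r+P_rA^T-P_rC^TCP_r+BB^T=(B-X\widehat B)(B-X\widehat B)^T\succeq0.$$

Let $P_*$ be any accumulation point of such matrices $P_r$ as $\kappa\to0$. Then $P_*\succeq0$, $\operatorname{rank}P_*\le r$, and
$$D=AP_*+P_*A^T-P_*C^TCP_*\succeq0.$$
If $P_*v=0$, then $v^TDv=0$, so $0=Dv=P_*A^Tv$. Hence the range of $P_*$ is $A$-invariant. With the pseudoinverse $P_*^+$,
$$0\le\operatorname{tr}(P_*^+D)=2h\operatorname{rank}P_*-CP_*C^T.$$
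Thus $CP_*C^T\le r/n$. The matrices $P_r$ are bounded, so all mirror-interpolatory models have squared error at least $1-r/n-o(1)$, uniformly as $\kappa\to0$.

*Upper bound for $\gamma_r$.* On $i\mathbb R\setminus\{0\}$ we have $M_n(s)\to\exp(-1/s)$ and $|M_n(i\omega)-1|\le\min(2,1/|\omega|)$. Hence $\|M_n-\exp(-1/s)\|\to0$. The map $f(s)\mapsto f(1/s)/s$ is an isometric involution of $\mathcal H_2$ that preserves the order of rational functions. It sends $1-\exp(-1/s)$ to
$$g(s)=\frac{1-\exp(-s)}{s}=\int_0^1\exp(-st)\,dt.$$

We approximate $g$ with order $r$ and squared error below $10/r$. Rates of this kind are known for delay systems [7, 8], and a direct argument is short. Let $g_r$ be the Taylor polynomial of $g$ of degree $r-1$, and put
$$\omega_0=r/\mathrm e,\qquad \rho(s)=\frac1{1+(-s^2/\omega_0^2)^r},\qquad\psi(\omega)=\min(1/\omega_0,1/|\omega|).$$
On $i\mathbb R$,
$$|g|\le\frac2{|\omega|},\qquad|g-g_r|\le\frac{|\omega|^r}{(r+1)!}\le\frac{(|\omega|/\omega_0)^r}{r+1}.$$
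Consequently $(1-\rho)|g|\le2\psi$ and $\rho|g-g_r|\le\psi/\mathrm e$, which gives
$$\|g-\rho g_r\|^2\le\Big(2+\frac1{\mathrm e}\Big)^2\frac{2\mathrm e}{\pi r}<\frac{10}r.$$
The function $\rho g_r$ is strictly proper and has at most $r$ stable poles. Its stable part approximates $g\in\mathcal H_2$ at least as well.

Now choose $n$ large and then $\kappa$ small. We obtain $\varepsilon_r^2\le10/r$, while every mirror-interpolatory model has squared error at least $40/49$. Theorem 2 gives $\gamma_r^2\le40/r$. ∎

## 5 Conclusion

For every stabilizable and detectable system, requiring an $\mathcal H_2$ approximation of the normalized coprime factors to be normalized itself costs at most a factor of two. The Pick model achieves this bound from generic tangential data, whereas interpolation at the mirrored closed-loop poles can lose a factor of order $\sqrt r$. If the order may be enlarged, the best universal constant is $\sqrt2$, in the sense of an infimum. At equal order we have shown only that it lies between $\sqrt2$ and $2$. Its exact value remains open, as does a provably convergent iteration for the conditions (16).
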